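\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\setcitestyle{round}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ph}{\widehat{\pi}}
\newcommand{\Ch}{\widehat{C}_n}

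\begin{document}

\begin{center}
{\LARGE\textbf{Conformal prediction without sample splitting:\\[4pt] which time series are safe for every algorithm?}}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
Full conformal prediction and the jackknife+ use the same observations to fit a model and to calibrate it. For exchangeable data, their guarantees hold for every symmetric fitting algorithm. For which time series does this remain true in large samples? Mixing conditions, which explain the behavior of split conformal prediction, do not decide this question. We answer it for every stationary series in which an observation has finite mutual information with its past. The worst-case loss of coverage is comparable to a ``shuffle coefficient'', and we find the exact limit of this coefficient in terms of the exchangeable $\sigma$-field of the past. We then extend the Hewitt--Savage zero--one law: for an ergodic series, every event in this $\sigma$-field is also determined by the future. Consequently, if past and future share no nontrivial event, then coverage holds asymptotically and uniformly over all symmetric algorithms, with no mixing, Markov, or stability assumption. For regular Gaussian series, including those with long memory, this uniform guarantee fails exactly when some linear combination of the coordinates is over-differenced. We also give a finite-sample bound, and show that predictors with memory are covered once their lagged inputs are jittered.
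\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} is attractive because it asks almost nothing of the fitted model. The model may overfit, or change completely when one observation is altered, and coverage still holds as long as the data are exchangeable and are treated symmetrically.

Time series are not exchangeable. For \emph{split} conformal prediction this turns out to matter little. \citet{barber2025} bound the loss of coverage by a switch coefficient, which is small for stationary $\beta$-mixing series. Their argument deletes a few observations near the test point and uses the fact that a quantile of fixed scores barely moves. They suggest that related ideas should describe other conformal methods as well.

The difficulty with methods that avoid splitting is that deleting even one observation can change every score. Indeed, \citet{jiang2026} show that the jackknife can fail badly under mild dependence. They repair it by modifying the method and assuming that the algorithm is stable. This paper leaves both the method and the algorithm alone, and determines the time series on which coverage survives.

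\subsection{The predictive inference problem}

Let $\bZ=(Z_t)_{t\in\mathbb{Z}}$ be a strictly stationary series, where $Z_t=(X_t,Y_t)$ takes values in a standard Borel space $\cZ$ and has marginal distribution $\pi$. Given $Z_1,\dots,Z_n$ and $X_{n+1}$, we want a prediction set for $Y_{n+1}$. We also allow the use of any part of the \emph{history} $Z_{\leq0}=(Z_t)_{t\leq0}$, for instance for pretraining.

For each candidate response $y$, an algorithm $\alg$ produces a score function
\[
s^y=\alg\big(Z_{\leq0};\,Z_1,\dots,Z_n,(X_{n+1},y)\big):\cZ\to\R .
\]
We require only that $\alg$ be measurable and symmetric in its last $n+1$ arguments. It may depend on $n$, and even on the distribution of $\bZ$. The full conformal prediction set is
\begin{equation}\label{eq:full}
\Ch(X_{n+1})=\Big\{y: s^y(X_{n+1},y)\leq \mathrm{Quantile}_{1-\alpha}\big(s^y(Z_1),\dots,s^y(Z_n),s^y(X_{n+1},y)\big)\Big\},
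\end{equation}
where the quantile is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value. If $\alg$ ignores the history, this is ordinary full conformal prediction. If $\alg$ uses only the history, it is split conformal prediction. We ask when the coverage of~\eqref{eq:full} is at least $1-\alpha-o(1)$, uniformly over $\alg$.

\subsection{A motivating example}\label{sec:example}

Suppose there are no covariates. Let $(W_t)$ be iid standard Gaussians, and compare
\[
Z^+_t=W_t+W_{t-1}\qquad\text{and}\qquad Z^-_t=W_t-W_{t-1}.
\]
Flipping every other sign turns one series into a copy of the other, so they have the same mixing coefficients. Their switch coefficients vanish at every positive lag, and a pretrained score loses at most $1/(n+1)$ in coverage on either one \citep[Corollary 1]{barber2025}.

Now use the score $z\mapsto z\cdot\mathrm{sign}(Z_1+\dots+Z_{n+1})$, which depends symmetrically on the data. For $\bZ^-$ the sum equals $W_{n+1}-W_0$, so its correlation with the test point is $1/2$ for every $n$. At $\alpha=1/2$ the threshold in~\eqref{eq:full} tends to zero, and the coverage tends to $1/3$. Could a more ingenious algorithm do similar damage on $\bZ^+$? We will show that none can. What separates the two series is whether the unordered sample remembers where the series ended.

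\subsection{Related work}

\paragraph{Conformal methods under temporal dependence.}
Split conformal prediction has been analyzed under $\beta$-mixing by \citet{oliveira2024} and \citet{barber2025}, and under functional dependence and long memory by \citet{zhai2026}. Without splitting, available guarantees restrict the algorithm or change the method. \citet{chernozhukov2018} require the fitted scores to approximate oracle scores, \citet{jiang2026} require stability, and \citet{nettasinghe2023} design a block permutation method for finite hidden Markov models. The bound of \citet{barber2023} allows any algorithm, but it involves swapping entries of the ordered series, and is not small under strong local dependence. Conditioning on the unordered sample, as we do, follows \citet{prinster2024} and \citet{barbertibshirani2025}. The upper bound for full conformal in Proposition~\ref{prop:coverage} is an instance of the latter's framework. Our task is to evaluate the resulting total variation distance. For independent, non-identical observations, related distances are bounded by \citet{han2024}.

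\paragraph{Zero--one laws for symmetric events.}
The zero--one law of \citet{hewitt1955} has been extended to independent sequences \citep{aldous1979}, countable Markov chains \citep{blackwell1964,grigorenko1979}, and Gibbs measures on finite alphabets \citep{petersen1997}; see also \citet{petersen2004}. For discrete stationary sequences, \citet{berbee1989} and \citet{schmidt1999} show that recording sums does not enlarge the two-sided tail field. We borrow two ideas from this literature: symbol counts carry only $O(\log n)$ entropy, and entropy rates are the same in both directions of time, as in the classical proof that the two one-sided tail fields of a finite-valued process agree \citep{rokhlin1961}. A continuous sample is not summarized by finitely many counts, and our argument must also control its fine structure.

\subsection{Contributions and organization}

Assuming that an observation has finite mutual information with its past, we prove the following.
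\begin{itemize}
\item The shuffle coefficient, which governs the worst-case loss of coverage, converges to an explicit limit (Theorem~\ref{thm:limit}). This gives a necessary and sufficient condition for uniform validity.
\item For an ergodic series, every exchangeable event of the past is determined by the future (Theorem~\ref{thm:HS}). This makes the condition checkable, and a quantitative version gives a finite-sample guarantee (Theorem~\ref{thm:finite}).
\item For Gaussian series, over-differencing is the only obstruction (Theorem~\ref{thm:gauss}).
\item Exact lagged inputs can destroy coverage, and any fixed amount of jitter restores it asymptotically (Theorem~\ref{thm:memory}).
\end{itemize}
Section~\ref{sec:setup} introduces the relevant quantities, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in Appendix~\ref{app:proofs}.

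\section{Quantifying the departure from exchangeability}\label{sec:setup}

\subsection{The shuffle coefficient}

\begin{definition}[The shuffle coefficient]\label{def:shuffle}
Let $\bZ^0$ be obtained from $(Z_t)_{t\leq n}$ by putting $Z_1,\dots,Z_{n-1}$ in uniformly random order. Let $\bZ^1$ be obtained by putting $Z_1,\dots,Z_n$ in uniformly random order. Define
\[
\Phi_n=\Phi_n(\bZ)=\dtv(\bZ^0,\bZ^1).
\]
\end{definition}

Let $\ph_n=\frac1n\sum_{t=1}^n\delta_{Z_t}$, which records the unordered sample, and let $\cG_n=\sigma(Z_{\leq0},\ph_n)$. Given $\cG_n$, each of $\bZ^0,\bZ^1$ is generated by drawing the last entry and arranging the remaining $n-1$ points at random. Therefore
\begin{equation}\label{eq:posterior}
\Phi_n=\E\,\dtv\big(\Law(Z_n\mid\cG_n),\,\ph_n\big).
\end{equation}
In words, $\Phi_n$ measures how well one can guess which point of the sample came last. By data processing, it cannot increase if each $Z_t$ is replaced by a fixed function of $Z_t$ and iid noise.

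\begin{proposition}\label{prop:coverage}
\textnormal{(a)} Consider any prediction set that is symmetric in $Z_1,\dots,Z_n$ and that, for each fixed history, has coverage at least $c$ on exchangeable data. Its coverage on $\bZ$ is at least $c-\Phi_{n+1}$.

\textnormal{(b)} Suppose ties between scores in~\eqref{eq:full} are broken at random, and let $\alpha_n=\lfloor\alpha(n+1)\rfloor/(n+1)$. For every algorithm, $|\Prob\{Y_{n+1}\notin\Ch(X_{n+1})\}-\alpha_n|\leq\Phi_{n+1}$. For some algorithm,
\[
\Prob\{Y_{n+1}\notin\Ch(X_{n+1})\}\geq\alpha_n+\min\{\alpha_n,1-\alpha_n\}\,\Phi_{n+1}.
\]
\end{proposition}

The proof is in Section~\ref{pf:coverage}. Part (a) applies to full conformal with $c=1-\alpha$, and to the jackknife+ with $c=1-2\alpha$ \citep{barber2021}. By part (b), at any fixed level $\alpha\in(0,1)$, full conformal with random tie-breaking is asymptotically valid uniformly over algorithms \emph{if and only if} $\Phi_n\to0$.

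\subsection{The information rate}\label{sec:rate}

Write $H$ for entropy and $I$ for mutual information, in nats. Our main assumption is that the \emph{information rate}
\[
h=I(Z_0;Z_{<0})
\]
is finite. This is automatic on a finite alphabet. For a scalar Gaussian series it says that the one-step prediction error is positive. It places no condition on the decay of dependence.

We will approximate $h$ by discretizing. A \emph{labeling} is a measurable map $\xi:\cZ\to\{1,\dots,q\}$. We write $\xi_t=\xi(Z_t)$ and $\xi_{s:t}=(\xi_s,\dots,\xi_t)$, and let $\pi^\xi$ and $\ph_n^\xi$ be the label distributions under $\pi$ and $\ph_n$. For $j\geq1$, the information missed by $j$ lags of labels is
\[
\gamma=\gamma(\xi,j)=h-I(\xi_0;\xi_{-j:-1})\geq0 .
\]
Fix a sequence of successively finer labelings $\xi^{(k)}$ that generates the Borel $\sigma$-field. Mutual information is continuous along increasing $\sigma$-fields \citep{gray2011}, so $\gamma(\xi^{(k)},k)\to0$ whenever $h<\infty$.

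\subsection{What does a long unordered sample remember?}

Shift time so that the last observation is $Z_0$. Then $\cG_m$ becomes
\[
\cH_m=\sigma\Big(Z_{\leq-m},\ \textstyle\sum_{t=1-m}^{0}\delta_{Z_t}\Big).
\]
These $\sigma$-fields decrease in $m$. Their intersection $\cE=\bigcap_m\cH_m$ is the \emph{exchangeable $\sigma$-field of the past}. It consists of the events about $Z_{\leq0}$ that are unchanged by permuting finitely many entries. For iid data, $\cE$ is trivial by the Hewitt--Savage law. For the series $\bZ^-$ of Section~\ref{sec:example}, it determines $W_0$.

\section{Main results}\label{sec:main}

\subsection{The limiting loss of coverage}

Let $\cI$ be the $\sigma$-field of shift-invariant events.

\begin{theorem}\label{thm:limit}
For every stationary series with $h<\infty$,
\[
\lim_{n\to\infty}\Phi_n=\E\,\dtv\big(\Law(Z_0\mid\cE),\,\Law(Z_0\mid\cI)\big).
\]
In particular, for an ergodic series, $\Phi_n\to0$ if and only if $Z_0$ is independent of $\cE$.
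\end{theorem}

Theorem~\ref{thm:limit} is proved in Section~\ref{pf:limit}. On a finite alphabet it follows directly from martingale convergence. In general, an algorithm can inspect the sample at a resolution that grows arbitrarily fast with $n$, and can try to reconstruct the order of the points. The theorem says that when $h<\infty$, nothing is gained in this way.

\subsection{A zero--one law for stationary series}

To use Theorem~\ref{thm:limit} we need to identify $\cE$. By definition its events concern only the past. The next result shows that they can also be read from the future.

\begin{theorem}\label{thm:HS}
Let $\bZ$ be stationary and ergodic, with $h<\infty$. Then every event in $\cE$ agrees almost surely with an event in $\sigma(Z_1,Z_2,\dots)$.
\end{theorem}

The proof is in Section~\ref{pf:HS}. For iid data the past and future are independent, and we recover the Hewitt--Savage law. Much less than independence is needed, however. Call an event \emph{shared} if it agrees almost surely both with an event in $\sigma(Z_{\leq0})$ and with an event in $\sigma(Z_{\geq1})$.

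\begin{corollary}\label{cor:conditions}
Let $\bZ$ be stationary with $h<\infty$. Then $\cE$ is trivial and $\Phi_n\to0$ under any one of the following conditions.
\begin{enumerate}
\item[\textnormal{(a)}] Every shared event has probability $0$ or $1$.
\item[\textnormal{(b)}] The tail field $\bigcap_m\sigma(Z_{\leq-m})$ is trivial, and the conditional law of $Z_0$ given $(Z_t)_{t\neq0}$ almost surely has the same null sets as $\pi$.
\item[\textnormal{(c)}] $\bZ$ is a Markov chain, and there are no sets $A,B$ with $0<\pi(A)<1$ and $\one_A(Z_0)=\one_B(Z_1)$ almost surely.
\end{enumerate}
For an ergodic Markov chain, the condition in \textnormal{(c)} is also necessary for $\Phi_n\to0$.
\end{corollary}

We prove this in Section~\ref{pf:cor}. As an example of (b), take any stationary, strongly mixing series in $\R^p$ with finite variance, observed with independent Gaussian white noise of nonsingular covariance. The noise may be arbitrarily small. Here $h$ is at most the information carried by one use of the Gaussian channel, which is finite.

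\subsection{A finite-sample guarantee}

A quantitative form of condition (a) is that the maximal correlation between past and future,
\[
\rho=\sup\big\{\mathrm{Corr}(F,G):F\in L^2(\sigma(Z_{\leq0})),\ G\in L^2(\sigma(Z_{\geq1}))\big\},
\]
is less than one. This allows long memory; for instance, it holds for fractional Gaussian noise by the theorem of \citet{helson1960}. For a labeling with $q$ values and an integer $j\geq1$, set
\begin{equation}\label{eq:eps}
\kappa_n=\max_{n/2\leq m\leq n}\E\,\KL(\ph_m^\xi\,\|\,\pi^\xi),\qquad
\varepsilon_n=\gamma+\kappa_n+\frac{q\log(n+1)+j\log q}{n}.
\end{equation}
The term $\kappa_n$ is the error in estimating $q$ cell probabilities by their frequencies.

\begin{theorem}\label{thm:finite}
Let $\bZ$ be stationary with $h<\infty$ and $\rho<1$. For every labeling $\xi$, every $j\geq1$, and every $n\geq4j$,
\[
\Phi_n\leq2\gamma^{1/3}+5\sqrt{\frac{j\,\varepsilon_n}{1-\rho^2}} .
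\]
\end{theorem}

Theorem~\ref{thm:finite} is proved in Section~\ref{pf:finite}. The pair $(\xi,j)$ appears only in the analysis, so the bound may be minimized over it. For a Markov chain with $q$ states, the identity labeling with $j=1$ gives $\gamma=0$. Bounding $\KL$ by $\chi^2$ gives $\kappa_n\leq\frac{2q(1+\rho)}{n(1-\rho)}$, and hence $\Phi_n\leq C_\rho\sqrt{q\log n/n}$.

The next result, proved in Section~\ref{pf:lower}, shows that the power of $n$ here cannot be improved. It also shows that the assumption $h<\infty$ cannot be removed from Corollary~\ref{cor:conditions}.

\begin{proposition}\label{prop:lower}
\textnormal{(a)} There is a $1$-dependent Markov chain on four states with $\rho=1/2$ and $\liminf_n\sqrt n\,\Phi_n>0$.

\textnormal{(b)} There is a Markov chain on $[0,1]$ with $\rho=1/2$, $h=\infty$, and $\liminf_n\Phi_n\geq1/4$.
\end{proposition}

Thus the $1/n$ rate of \citet{barber2025} does not extend to arbitrary algorithms.

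\subsection{Which Gaussian series are safe?}

A stationary Gaussian series in $\R^p$ is \emph{regular} (of full rank) if it has a spectral density matrix $f$ with $\int\log\det f>-\infty$. We call it \emph{over-differenced} if, for some $a\neq0$,
\[
a^\top(Z_t-\E Z_t)=W_t-W_{t-1},
\]
where $(W_t)$ is square-integrable and jointly stationary with $\bZ$. In spectral terms, this says that $\int a^\top f(\lambda)a\,\lambda^{-2}\,\mathrm{d}\lambda<\infty$.

\begin{theorem}\label{thm:gauss}
Let $\bZ$ be a regular stationary Gaussian series. If it is not over-differenced, then $\cE$ is trivial and $\Phi_n\to0$. If it is over-differenced, then $\liminf_n\Phi_n>0$, even when the history is omitted from Definition~\ref{def:shuffle}.
\end{theorem}

The proof is in Section~\ref{pf:gauss}. The safe class contains every scalar Gaussian ARMA series with $f(0)>0$, including $\bZ^+$ and the moving averages that motivate \citet{barber2025}. It also contains fractional Gaussian noise with any Hurst index, as well as series that have nontrivial shared events. By data processing, the guarantee passes to pointwise nonlinear transformations of all these series.

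\subsection{Predictors with memory}

To give the predictor access to $L\geq1$ lags, one appends them to each data point. Consecutive points then overlap, so the information rate can be infinite. For a series in $\R^p$ and a noise level $\nu\geq0$, define
\[
\widetilde Z_t=(Z_t,F_t),\qquad F_t=(Z_{t-1},\dots,Z_{t-L})+\nu\,\epsilon_t,
\]
where the $\epsilon_t$ are iid standard Gaussian vectors, independent of $\bZ$. Only the lags are perturbed. The target is still the true response $Y_{n+1}$.

\begin{theorem}\label{thm:memory}
Let $\bZ$ be stationary in $\R^p$, with finite variance, $h<\infty$, and $\cE$ trivial. If $\nu=0$ and $\pi$ has no atoms, then $\Phi_n(\widetilde\bZ)=1-1/n$. If $\nu>0$, then $\Phi_n(\widetilde\bZ)\to0$.
\end{theorem}

Theorem~\ref{thm:memory} is proved in Section~\ref{pf:memory}. Its hypothesis on $\cE$ is supplied by Corollary~\ref{cor:conditions} or Theorem~\ref{thm:gauss}.

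\section{Discussion}\label{sec:discussion}

For split conformal prediction, coverage is explained by the decay of dependence across a gap. When the calibration data are also used for fitting, what matters is whether the unordered sample retains information about its last point. At a finite information rate, such information persists only through events that both the past and the future determine. Ordinary correlation, however strong or long-lasting, does not cause a lasting loss of coverage.

Our results concern marginal coverage and say nothing about the size of the prediction set. Apart from Theorem~\ref{thm:finite} the guarantees are asymptotic, and convergence may be slow when $h$ is large or $\nu$ is small. We do not expect the term $\gamma^{1/3}$ to be sharp for continuous data. It would also be useful to describe $\cE$ explicitly beyond the Gaussian and Markov cases. In both, the only obstruction is an additive statistic that telescopes. We do not know whether the same holds for all $\beta$-mixing series with $h<\infty$, if sums modulo one are allowed.

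\appendix

\section{Proofs}\label{app:proofs}

The theorems rest on two lemmas, which we state now and prove in Sections~\ref{pf:labels} and~\ref{pf:future}. In both, $\bZ$ is stationary with $h<\infty$, and $(\xi,j)$ is fixed. Write
\[
\Phi_m^\xi=\E\,\dtv\big(\Law(\xi_m\mid\cG_m),\,\ph_m^\xi\big).
\]
Note that $\cG_m$ still contains the exact data values, not only their labels.

\begin{lemma}\label{lem:labels}
For every $n$, we have $\ \Phi_n^\xi\leq\Phi_n\leq\max_{n/2\leq m\leq n}\Phi_m^\xi+2\gamma^{1/3}$.
\end{lemma}

\begin{lemma}\label{lem:future}
For $1\leq\ell\leq m\leq n-j$, with $\varepsilon_n$ as in~\eqref{eq:eps},
\[
I(\xi_{1-\ell:0};\cH_m\mid\xi_{1:j})\leq\frac{\ell\,n\,\varepsilon_n}{m-\ell+1}.
\]
\end{lemma}

We also record two simple facts. By stationarity,
\begin{equation}\label{eq:reverse}
I(\xi_0;\xi_{1:j})=H(\xi_0)+H(\xi_{1:j})-H(\xi_{0:j})=I(\xi_0;\xi_{-j:-1})=h-\gamma,
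\end{equation}
and refining the labeling gives $I(Z_0;Z_{\geq1})=h$. Next, by~\eqref{eq:posterior}, any $\cG_n$-measurable random function $g:\cZ\to[0,1]$ satisfies
\begin{equation}\label{eq:test}
\Phi_n\geq\Big|\E\,g(Z_n)-\frac1n\sum_{t=1}^n\E\,g(Z_t)\Big| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}

Fix a labeling and shift time by $m$. By reverse martingale convergence, $\Law(\xi_0\mid\cH_m)\to\Law(\xi_0\mid\cE)$ almost surely. By the ergodic theorem, the empirical distribution of $\xi_{1-m:0}$ tends to $\Law(\xi_0\mid\cI)$ almost surely. Hence
\[
\Phi_m^\xi\to\Phi_\infty^\xi:=\E\,\dtv\big(\Law(\xi_0\mid\cE),\Law(\xi_0\mid\cI)\big),
\]
and Lemma~\ref{lem:labels} gives
\[
\Phi_\infty^\xi\leq\liminf_n\Phi_n\leq\limsup_n\Phi_n\leq\Phi_\infty^\xi+2\gamma^{1/3}.
\]
Now take $(\xi,j)=(\xi^{(k)},k)$ and let $k\to\infty$, so that $\gamma\to0$. The total variation distance between two measures is the increasing limit of their distances on a refining, generating sequence of partitions. By monotone convergence, $\Phi_\infty^\xi$ therefore tends to the claimed limit. \qed

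\subsection{Proof of Theorem~\ref{thm:HS}}\label{pf:HS}

Fix $(\xi,j)$ and $\ell$. By ergodicity and bounded convergence, $\kappa_n\to0$, so $\varepsilon_n\to\gamma$. Apply Lemma~\ref{lem:future} with $m=n-j$ and let $n\to\infty$. Since $\cE\subseteq\cH_m$,
\begin{equation}\label{eq:condind}
I(\xi_{1-\ell:0};\cE\mid\xi_{1:j})\leq\ell\,\gamma(\xi,j).
\end{equation}

Let $A\in\cE$, and let $G$ be a $[0,1]$-valued function of $\xi^{(k_0)}_{1-\ell:0}$ for some fixed $k_0$ and $\ell$. The $\sigma$-fields $\cF_k=\sigma(\xi^{(k)}_{1:k})$ increase to $\cF=\sigma(Z_{\geq1})$. For $k\geq k_0$, the variable $G$ is also a function of $\xi^{(k)}_{1-\ell:0}$. So~\eqref{eq:condind} and Pinsker's inequality give
\[
\big|\E[G\one_A]-\E[G\,\Prob(A\mid\cF_k)]\big|\leq\sqrt{\ell\,\gamma(\xi^{(k)},k)/2}.
\]
Letting $k\to\infty$, we obtain $\E[G\one_A]=\E[G\,\Prob(A\mid\cF)]$.

As $k_0$ and $\ell$ vary, such $G$ span a dense subspace of $L^2(\sigma(Z_{\leq0}))$. The identity therefore holds for $G=\one_A$, where it reads $\Prob(A)=\E[\Prob(A\mid\cF)^2]$. Equivalently, $\E(\one_A-\Prob(A\mid\cF))^2=0$. \qed

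\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}

Let $U=\xi_{1-j:0}$, $V=\xi_{1:j}$ and $\cH=\cH_{\lceil n/2\rceil}$. Since $n\geq4j$, Lemma~\ref{lem:future} with $\ell=j$ gives
\[
I(U;\cH\mid V)\leq4j\varepsilon_n .
\]
In the other direction, $\cH\subseteq\sigma(Z_{\leq0})$, so
\begin{align*}
I(V;\cH\mid U)&\leq\sum_{t=1}^j\big[H(\xi_t\mid\xi_{1-j:t-1})-H(\xi_t\mid Z_{\leq0},\xi_{1:t-1})\big]\\
&\leq j\big[H(\xi_0\mid\xi_{-j:-1})-H(\xi_0\mid Z_{<0})\big]
=j\big[I(\xi_0;Z_{<0})-(h-\gamma)\big]\leq j\gamma\leq j\varepsilon_n .
\end{align*}

Consider the restrictions to $\cH$ of $\Prob(\cdot\mid U,V)$, $\Prob(\cdot\mid V)$ and $\Prob(\cdot\mid U)$. Let $a(U,V)$, $b(V)$ and $c(U)$ be the square roots of their densities with respect to $\Prob$, viewed as unit vectors in $L^2(\cH)$. Squared Hellinger distance is at most Kullback--Leibler divergence. Hence $\E\|a-b\|^2\leq4j\varepsilon_n$ and $\E\|a-c\|^2\leq j\varepsilon_n$, and so $\E\|c(U)-b(V)\|^2\leq9j\varepsilon_n$. On the other hand, applying the definition of $\rho$ to each coordinate of $c$ in an orthonormal basis,
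\[
\E\|c(U)-b(V)\|^2\geq\E\big\|c(U)-\E[c(U)\mid V]\big\|^2\geq(1-\rho^2)\,\E\|c(U)-\E c(U)\|^2 .
\]

Let $U'$ be an independent copy of $U$. By convexity, and since total variation is at most Hellinger distance, the total variation distance between the joint law of $(U,\cH)$ and the product of its marginals is at most
\[
\E\|c(U)-c(U')\|\leq\big(2\,\E\|c(U)-\E c(U)\|^2\big)^{1/2}\leq3\sqrt2\,\sqrt{\frac{j\varepsilon_n}{1-\rho^2}} .
\]
For $n/2\leq m\leq n$ we have $\cH_m\subseteq\cH$, so the same quantity bounds $\E\,\dtv(\Law(\xi_0\mid\cH_m),\pi^\xi)$. Also $\E\,\dtv(\ph_m^\xi,\pi^\xi)\leq\sqrt{\kappa_n/2}$ by Pinsker's inequality. Since $3\sqrt2+1/\sqrt2<5$, it follows that $\Phi_m^\xi\leq5\sqrt{j\varepsilon_n/(1-\rho^2)}$. Lemma~\ref{lem:labels} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{pf:gauss}

Assume that $\E Z_t=0$. Let $M_s$ be the closed linear span of the coordinates of $Z_{\leq s}$, let $M=M_0$, and let $M^+$ be the closed linear span of the coordinates of $Z_{\geq1}$. For a regular series, the one-step prediction error has nonsingular covariance, and $\bigcap_sM_s=\{0\}$ \citep{wiener1957}. In particular $h<\infty$. The series is ergodic, since its spectrum has no atoms. By the Riemann--Lebesgue lemma, $\E[\eta Z_t]\to0$ as $|t|\to\infty$ for every $\eta$ in the closed linear span of the series.

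For $\eta\in M$, let $u^\eta=(\E[\eta Z_t])_{t\leq0}$. We use two standard facts \citep[Chapters 4 and 14]{janson1997}.
\begin{enumerate}
\item[(G1)] \emph{An event that belongs to both $\sigma(M)$ and $\sigma(M^+)$ belongs to $\sigma(M\cap M^+)$, all up to null sets.} Indeed, the two conditional expectations act on each Wiener chaos as tensor powers of the orthogonal projections onto $M$ and $M^+$, and alternating these projections converges strongly to the projection onto $M\cap M^+$.
\item[(G2)] \emph{Translating $Z_{\leq0}$ by $u^\eta$ multiplies its law by the density $e^{\eta-\E\eta^2/2}$, and changes each $\zeta\in M$ to $\zeta+\E[\eta\zeta]$.} This is the Cameron--Martin theorem.
\end{enumerate}
Let $N\subseteq M$ be a linear subspace, with orthogonal complement $N^\perp$ in $M$. By (G2), an event $A\in\sigma(M)$ is almost surely invariant under each translation $u^\eta$, $\eta\in N$, if and only if $A\in\sigma(N^\perp)$ up to null sets. For the ``only if'' part, invariance gives $\E[\one_AG\,e^{\eta-\E\eta^2/2}]=\E[\one_AG]$ for all $\eta\in N$ and all bounded $\sigma(N^\perp)$-measurable $G$, and the products $Ge^\eta$ span a dense subspace of $L^2(\sigma(M))$.

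\paragraph{Step 1: translations that preserve $\cE$.}
Let $N$ be the set of $\eta\in M$ such that each event in $\cE$ is almost surely invariant under translation by each real multiple of $u^\eta$. Translations preserve null sets, so $N$ is a linear subspace, and $\cE\subseteq\sigma(N^\perp)$ up to null sets. By Theorem~\ref{thm:HS} and (G1),
\begin{equation}\label{eq:N}
N\supseteq(M\cap M^+)^\perp .
\end{equation}

Given $Z_{\leq-m}$, the vector $(Z_{1-m},\dots,Z_0)$ has a nondegenerate Gaussian law. This has two consequences. First, finite permutations of the past preserve null sets. Second, for each $t\leq0$ and $b\in\R^p$ there is a unique $\eta_{t,b}\in M$ whose sequence equals $b$ at time $t$ and zero elsewhere. The $\eta_{t,b}$ with $t>-m$ span the orthogonal complement of $M_{-m}$ in $M$. Since $\bigcap_sM_s=\{0\}$,
\begin{equation}\label{eq:total}
\text{an element of $M$ that is orthogonal to every $\eta_{t,b}$ is zero.}
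\end{equation}

\paragraph{Step 2: $N$ contains all transfers between two times.}
Let $\eta\in N$ and $u=u^\eta$, and let $\varpi$ be a finite permutation. For $A\in\cE$, $c\in\R$, and almost every sequence $z$,
\[
\one_A(z+c\,\varpi u)=\one_A(\varpi^{-1}z+cu)=\one_A(\varpi^{-1}z)=\one_A(z).
\]
Since $\varpi u-u$ has finite support, $\varpi u$ is again the sequence of an element of $N$. Taking $\varpi$ to be the transposition of $s$ and $t$ and subtracting, we find that $\eta_{s,b}-\eta_{t,b}\in N$ for $b=u_s-u_t$.

Let $D$ be the set of $b\in\R^p$ for which $\eta_{s,b}-\eta_{t,b}\in N$. This is a subspace. By the permutation invariance just shown, it does not depend on the pair $s\neq t$. Suppose that $a\perp D$. Then for each $\eta\in N$ the sequence $a^\top u^\eta_t$ is constant in $t$, and it tends to zero. So $a^\top Z_0\in N^\perp$, and~\eqref{eq:N} gives $a^\top Z_0\in M^+$. If $a\neq0$, a nonatomic variable is then a function both of $Z_0$ and of $Z_{\geq1}$. This contradicts $I(Z_0;Z_{\geq1})=h<\infty$. Therefore $D=\R^p$.

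\paragraph{Step 3: what is left is a running total.}
Let $\zeta\in N^\perp$. By Step 2, there is $a\in\R^p$ with $\E[\zeta\eta_{t,b}]=a^\top b$ for all $t\leq0$ and all $b$. Let $\zeta_t$ be the shift of $\zeta$ by $t$ time steps. We have
\[
\E[\zeta_{-1}\eta_{0,b}]=0,\qquad\E[\zeta_{-1}\eta_{t,b}]=\E[\zeta\eta_{t+1,b}]\quad\text{for }t\leq-1 .
\]
To see this, note that for a finite linear combination $\sum_sc_s^\top Z_s$ the inner product with $\eta_{t,b}$ is $c_t^\top b$, and pass to the limit. It follows that $\zeta_0-\zeta_{-1}-a^\top Z_0$ is orthogonal to every $\eta_{t,b}$. By~\eqref{eq:total}, $a^\top Z_t=\zeta_t-\zeta_{t-1}$.

If $\bZ$ is not over-differenced, then $a=0$, and so $\zeta=0$ by~\eqref{eq:total}. Thus $N^\perp=\{0\}$ and $\cE$ is trivial. Theorem~\ref{thm:limit} gives $\Phi_n\to0$.

\paragraph{Step 4: the converse.}
Suppose $a^\top Z_t=W_t-W_{t-1}$ with $a\neq0$. After projecting, we may assume that $W_t$ lies in the closed linear span of the series. The sum $T_n=\sum_{t=1}^na^\top Z_t=W_n-W_0$ has bounded variance, and
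\[
\Cov(T_n,a^\top Z_n)\to\Cov(W_0,W_0-W_{-1})=\tfrac12\Var(a^\top Z_0)>0 .
\]
So the Gaussian pair $(T_n,a^\top Z_n)$ has correlation bounded below by a positive constant for large $n$. With $g(z)=\one\{T_n\,a^\top z>0\}$, this gives $\liminf_n\E\,g(Z_n)>1/2$. By the ergodic theorem, the fractions of positive and of negative values among $a^\top Z_1,\dots,a^\top Z_n$ both tend to $1/2$. Hence $\limsup_n\frac1n\sum_t\E\,g(Z_t)\leq1/2$. Now apply~\eqref{eq:test}, and note that $g$ does not use the history. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}\label{pf:memory}

Suppose first that $\nu=0$ and $\pi$ has no atoms. For $s\neq t$ we have $I(Z_s;Z_t)\leq h<\infty$, so the $Z_t$ are almost surely distinct. Among $\widetilde Z_1,\dots,\widetilde Z_n$, the last point is then the only one whose current value is not the first lag of another point. The conditional law in~\eqref{eq:posterior} is thus a point mass, and $\Phi_n(\widetilde\bZ)=1-1/n$.

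Now let $\nu>0$. Invariant events belong to $\cE$ up to null sets, so $\bZ$ is ergodic. Since the noise is iid and independent of $\bZ$, the series $\widetilde\bZ$ is ergodic too. Its information rate satisfies
\[
I(\widetilde Z_0;\widetilde Z_{<0})\leq I(Z_0,F_0;Z_{<0})\leq I(F_0;Z_{<0})+h<\infty,
\]
because a Gaussian channel with an input of finite variance carries finite information. By Theorem~\ref{thm:limit}, it suffices to show that every event $A\in\cE(\widetilde\bZ)$ is trivial.

The event $A$ lies in $\sigma(Z_{\leq0},\epsilon_{\leq0})$. By Theorem~\ref{thm:HS}, up to null sets it also lies in $\sigma(\bZ,\epsilon_{\geq1})$. These two $\sigma$-fields are conditionally independent given $\bZ$, so $\one_A=\Prob(A\mid\bZ)$ almost surely. The right side is a function of $Z_{\leq0}$. Thus $A$ agrees almost surely with some $A'\in\sigma(Z_{\leq0})$.

Fix $m$. Let $\Prob'$ be the law of $\widetilde Z_{\leq0}$ after $F_{1-m},\dots,F_0$ are replaced by iid standard Gaussian vectors, independent of everything else. This law has the same null sets as the original one, and the same marginal for $Z_{\leq0}$. Under $\Prob'$, the variables generating $\cH_m(\widetilde\bZ)$ can be simulated from those generating $\cH_m(\bZ)$ using independent noise. So $A$ and $A'$ are conditionally independent given $\cH_m(\bZ)$. They also agree almost surely, which forces $\Prob(A'\mid\cH_m(\bZ))=\one_{A'}$. Letting $m\to\infty$ gives $\one_{A'}=\Prob(A'\mid\cE(\bZ))$, which is constant. \qed

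\subsection{Proof of Corollary~\ref{cor:conditions}}\label{pf:cor}

(a) Invariant events are shared, so the series is ergodic. By Theorem~\ref{thm:HS}, every event in $\cE$ is shared and hence trivial. Theorem~\ref{thm:limit} then gives $\Phi_n\to0$.

(b) Let $A\in\sigma(Z_{\leq0})$ agree almost surely with $A'\in\sigma(Z_{\geq1})$. The law of $\bZ$ has the same null sets as $\Law((Z_t)_{t\neq0})\otimes\pi$. Since $A'$ does not involve $Z_0$, Fubini's theorem gives $\one_A=\int\one_A(Z_{<0},z)\,\pi(\mathrm{d}z)$ almost surely. So $A\in\sigma(Z_{\leq-1})$ up to null sets. Repeating the argument at times $-1,-2,\dots$ puts $A$ in the tail field up to null sets. Hence (a) holds.

(c) If $C$ is shared, the Markov property gives $\one_C=\Prob(C\mid Z_{\leq0})=\Prob(C\mid Z_0)$, and likewise $\one_C=\Prob(C\mid Z_1)$. The condition therefore implies (a). Conversely, if sets $A,B$ as in (c) exist, then
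\[
\one_A(Z_n)=\one_A(Z_0)+\sum_{t=1}^n\big(\one_A(Z_t)-\one_B(Z_t)\big)
\]
is $\cG_n$-measurable. For an ergodic chain, $\Phi_n\geq\E|\one_A(Z_n)-\ph_n(A)|\to2\pi(A)(1-\pi(A))>0$. \qed

\subsection{Proof of Proposition~\ref{prop:coverage}}\label{pf:coverage}

(a) Use Definition~\ref{def:shuffle} with $n+1$ points. By symmetry, the coverage is the same on $\bZ$ as on $\bZ^0$. The last $n+1$ entries of $\bZ^1$ are exchangeable given the history, so the coverage on $\bZ^1$ is at least $c$.

(b) Let $r(z)$ be the probability of miscoverage, over the tie-breaking, given $\cG_{n+1}$ and $Z_{n+1}=z$. Exactly $\lfloor\alpha(n+1)\rfloor$ points rank above the threshold, so $\int r\,\mathrm{d}\ph_{n+1}=\alpha_n$. Let $w$ be the density of $\Law(Z_{n+1}\mid\cG_{n+1})$ with respect to $\ph_{n+1}$. The miscoverage probability is $\E\int rw\,\mathrm{d}\ph_{n+1}$, which is within $\Phi_{n+1}$ of $\alpha_n$ by~\eqref{eq:posterior}.

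For the lower bound, take $w$ itself as the score. It is $\cG_{n+1}$-measurable, so it is the output of a symmetric algorithm. The resulting $r$ selects the largest values of $w$. It therefore maximizes $\int rw\,\mathrm{d}\ph_{n+1}$ among all $[0,1]$-valued functions with integral $\alpha_n$. One such function is
\[
r'=\alpha_n+\min\{\alpha_n,1-\alpha_n\}\big(\one\{w>1\}-\ph_{n+1}\{w>1\}\big),
\]
and $\E\int r'w\,\mathrm{d}\ph_{n+1}=\alpha_n+\min\{\alpha_n,1-\alpha_n\}\Phi_{n+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

For a Markov chain, $\rho$ equals the maximal correlation between $Z_0$ and $Z_1$.

(a) Let $Y_t$ be iid fair bits, and let $X_t$ equal $Y_{t-1}$, flipped independently with probability $1/4$. Then $Z_t=(X_t,Y_t)$ is a $1$-dependent Markov chain with $\rho=1/2$. The variables $D_t=Y_t-X_{t+1}$ are iid, with probabilities $(\frac18,\frac34,\frac18)$ on $\{-1,0,1\}$. Put
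\[
B=\sum_{t=1}^n(Y_t-X_t)=Y_n-X_1+\sum_{t=1}^{n-1}D_t,\qquad g(x,y)=\one\{(2y-1)B\geq1\}.
\]
Flipping all bits preserves the law, so $\E\,g(Z_t)=\Prob\{B\geq1\mid Y_t=1\}$.

Let $T$ have the law of $D_1+\dots+D_{n-2}-X_1$. Given $Y_t=1$, the variable $B$ is distributed as $T$ plus an independent variable on $\{0,1,2\}$. For $t=n$ this variable is $1+D_{n-1}$, with probabilities $(\frac18,\frac34,\frac18)$. For $t<n$ it is $D_t+Y_n$, with probabilities $(\frac38,\frac12,\frac18)$. By~\eqref{eq:test},
\[
\Phi_n\geq\frac{n-1}{4n}\,\Prob\{T=0\},
\]
which is of order $n^{-1/2}$ by the local central limit theorem.

(b) Let $Z_t=Z_{t-1}$ with probability $1/2$, and otherwise let $Z_t$ be a fresh uniform draw from $[0,1]$. Then $\rho=1/2$ and $h=\infty$. Let $g(z)$ indicate that $z$ occurs at least twice among $Z_1,\dots,Z_n$. Then $\E\,g(Z_n)=1/2$, while $\E\,g(Z_t)=3/4$ for $1<t<n$. Apply~\eqref{eq:test}. \qed

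\subsection{Proof of Lemma~\ref{lem:labels}}\label{pf:labels}

Both lemmas come from computing one divergence in two ways: forward in time, and backward starting from the unordered sample. Let $P$ be the law of $(Z_t)_{t\leq n}$, and let $Q=\Law(Z_{\leq0})\otimes\pi^{\otimes n}$. The forward chain rule gives
\begin{equation}\label{eq:forward}
\KL(P\,\|\,Q)=\sum_{t=1}^nI(Z_t;Z_{<t})=nh .
\end{equation}
For the backward direction, define $\cB_m=\cG_m\vee\sigma(Z_{m+1},\dots,Z_n)$ for $0\leq m\leq n$, where $\cG_0=\sigma(Z_{\leq0})$. Then $\cB_n=\cG_n$, the field $\cB_0$ contains all the data, and $\cB_{m-1}=\cB_m\vee\sigma(Z_m)$.

Let $\ph_m(\cdot\mid a)$ be $\ph_m$ conditioned on the label $a$, and define
\[
d_m=\E\,\KL\big(\Law(Z_m\mid\cG_m,\xi_m)\,\big\|\,\ph_m(\cdot\mid\xi_m)\big).
\]
We claim that
\begin{equation}\label{eq:fine}
\sum_{m=1}^nd_m\leq n\gamma .
\end{equation}
Let $Q'$ be the law under which $(Z_{\leq0},\xi_{1:n})$ is distributed as under $P$, and the points $Z_t\sim\pi(\cdot\mid\xi_t)$, $1\leq t\leq n$, are then drawn independently. The laws $Q$ and $Q'$ agree conditionally on $(Z_{\leq0},\xi_{1:n})$. By the chain rule and~\eqref{eq:forward},
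\[
\KL(P\,\|\,Q')=nh-\sum_{t=1}^nI(\xi_t;Z_{\leq0},\xi_{1:t-1})\leq nh-n(h-\gamma)=n\gamma .
\]
Under $Q'$, points with the same label are exchangeable given the labels. So under $Q'$ the conditional law of $Z_m$ given $\cB_m$ and $\xi_m$ is $\ph_m(\cdot\mid\xi_m)$. Apply the chain rule along $\cB_m\subseteq\cB_m\vee\sigma(\xi_m)\subseteq\cB_{m-1}$, for $m=n,\dots,1$, and discard nonnegative terms:
\[
\KL(P\,\|\,Q')\geq\sum_{m=1}^n\E\,\KL\big(\Law(Z_m\mid\cB_m,\xi_m)\,\big\|\,\ph_m(\cdot\mid\xi_m)\big)\geq\sum_{m=1}^nd_m .
\]
The last step uses convexity, since $\ph_m(\cdot\mid\xi_m)$ is determined by $\cG_m$ and $\xi_m$. This proves~\eqref{eq:fine}.

Now compare $\Law(Z_m\mid\cG_m)$ with the measure that gives each label $a$ the same mass, but spreads that mass according to $\ph_m(\cdot\mid a)$. Data processing, the triangle inequality and Pinsker's inequality give
\begin{equation}\label{eq:sandwich}
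\Phi_m^\xi\leq\Phi_m\leq\Phi_m^\xi+\sqrt{d_m/2}.
\end{equation}

The bound~\eqref{eq:fine} controls $d_m$ only on average. To reach a given sample size, we use
\begin{equation}\label{eq:slow}
\Phi_n\leq\Phi_m+1-m/n\qquad\text{for }m\leq n .
\end{equation}
To verify this, let $\mu_m$ be the empirical distribution of $Z_{1-m},\dots,Z_0$. Since $\cH_n\subseteq\cH_m$ and $\mu_n$ is $\cH_n$-measurable, convexity gives $\Phi_n\leq\E\,\dtv(\Law(Z_0\mid\cH_m),\mu_n)$. Moreover $\dtv(\mu_m,\mu_n)\leq1-m/n$, and~\eqref{eq:slow} follows.

If $\gamma=0$, the lemma follows from~\eqref{eq:fine} and~\eqref{eq:sandwich}. If $\gamma\geq1$, the upper bound is trivial. Otherwise let $\delta=\gamma^{1/3}/2$. By~\eqref{eq:fine}, one of the $\lceil\delta n\rceil$ largest indices $m\leq n$ has $d_m\leq\gamma/\delta$. This index satisfies $1-m/n<\delta<1/2$. Combining~\eqref{eq:sandwich} and~\eqref{eq:slow},
\[
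\Phi_n\leq\Phi_m^\xi+\sqrt{\gamma/(2\delta)}+\delta=\Phi_m^\xi+\tfrac32\gamma^{1/3}.\qed
\]

\subsection{Proof of Lemma~\ref{lem:future}}\label{pf:future}

We keep the notation of Section~\ref{pf:labels}. Under $Q$, the conditional law of $Z_m$ given $\cB_m$ is $\ph_m$. Let $N_m(a)$ be the number of $t\in\{1,\dots,m\}$ with $\xi_t=a$. The backward chain rule and data processing give
\[
nh\geq\sum_{m=1}^n\E\,\KL\big(\Law(\xi_m\mid\cB_m)\,\big\|\,\ph_m^\xi\big)
=\E\log\prod_{m=1}^n\frac{m}{N_m(\xi_m)}-\sum_{m=1}^nH(\xi_m\mid\cB_m).
\]
The product equals the multinomial coefficient $n!/\prod_aN_n(a)!$. This is at least $(n+1)^{-q}\exp\{nH(\ph_n^\xi)\}$ \citep[Theorem 11.1.3]{cover2006}. Also
\[
\E H(\ph_n^\xi)=H(\xi_0)-\E\,\KL(\ph_n^\xi\,\|\,\pi^\xi)\geq H(\xi_0)-\kappa_n .
\]
Therefore
\[
\sum_{m=1}^nI(\xi_m;\cB_m)\leq nh+n\kappa_n+q\log(n+1).
\]

For $t\leq n-j$, the labels $\xi_{t+1:t+j}$ are $\cB_t$-measurable. By~\eqref{eq:reverse},
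\[
I(\xi_t;\cB_t)=h-\gamma+r_t,\qquad\text{where }r_t=I(\xi_t;\cB_t\mid\xi_{t+1:t+j})\geq0 .
\]
Thus the next $j$ labels already account for almost all of the total $nh$. Since $h-\gamma\leq\log q$,
\begin{equation}\label{eq:budget}
\sum_{t=1}^{n-j}r_t\leq n\gamma+j(h-\gamma)+n\kappa_n+q\log(n+1)\leq n\varepsilon_n .
\end{equation}

Let $J_k=I(\xi_{1-\ell:0};\cH_k\mid\xi_{1:j})$. For $\ell\leq k\leq n-j$, stationarity and the chain rule give
\[
J_k=\sum_{t=k-\ell+1}^kI(\xi_t;\cG_k\mid\xi_{t+1:k+j})\leq\sum_{t=k-\ell+1}^kr_t,
\]
because $\cG_k\vee\sigma(\xi_{t+1:k+j})\subseteq\cB_t$ for $t\leq k$. Finally, $J_k$ is nonincreasing in $k$, since the $\cH_k$ decrease. Summing over $k=\ell,\dots,m$ and using~\eqref{eq:budget}, we conclude that $(m-\ell+1)J_m\leq\ell\,n\,\varepsilon_n$. \qed

\end{document}
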